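\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Generic Local Bifurcations of Codimension $n^2+n-O(1)$ in Continuous-Time Recurrent Neural Networks with $n$ Logistic Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time recurrent neural network (CTRNN) with $n$ neurons and unit time constants has $n^2+n$ parameters, so it cannot generically unfold a bifurcation of any higher codimension. We prove that, for the logistic activation, this bound is attained up to an additive constant. Every cuspoid bifurcation of codimension at most $n^2+n-C$ occurs, generically unfolded, on an attracting one-dimensional center manifold. We also prove an asymptotic version for every smooth sigmoid. A polynomial normal form of fixed dimension and fixed shape with $D$ free coefficients can be reproduced to any accuracy by $(1+o(1))\sqrt D$ neurons. For the higher-order versions of the cusp, generalized-Hopf, zero-Hopf and Hopf-Hopf bifurcations, in which the amplitude equations vanish to a given order, it follows that the least number of neurons needed to unfold codimension $c$ generically is $(1+o(1))\sqrt c$.
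\end{abstract}

\section{Introduction}

We study continuous-time recurrent neural networks (CTRNNs) with unit time constants,
\begin{equation}\label{eq:ctrnn}
\dot x=-x+\psi(Wx+\theta),\qquad x\in\R^n .
\end{equation}
The activation $\psi$ acts componentwise and is a \emph{smooth sigmoid}: $C^\infty$, increasing, bounded and nonconstant. When $\psi$ is the logistic function $\sigma(u)=1/(1+\ee^{-u})$ we speak of a $\sigma$-CTRNN.

Beer has pursued a general theory of these circuits by charting their parameter space, first through bifurcations of codimension 1 \cite{beer95,beer06} and then through those of codimension 2 \cite{beer21}. Each level is organized by the one above it. He therefore closes \cite{beer21} by proposing to find the bifurcations of highest codimension that a circuit of given size can have, and to work downward from them.

To make this question precise one must ask that the weights and biases actually unfold the bifurcation. For example, $n$ uncoupled neurons, each at its cusp, have an equilibrium of multiplicity $3^n$, and for large $n$ the network has far too few parameters to unfold it. A generically unfolded bifurcation has codimension at most $n^2+n$. It is not clear that anything close to this is possible on a center manifold of low dimension. There are only $n$ nonlinear elements, all of the same shape, and nearly every synapse would have to control its own Taylor coefficient. Our main result is that this happens.

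\begin{theorem}\label{thm:cusp}
There is a constant $C$ such that, whenever $1\le c\le n^2+n-C$, some $n$-neuron $\sigma$-CTRNN has an equilibrium with the following properties.
\begin{enumerate}
\item One eigenvalue is zero and the other $n-1$ have negative real part.
\item The center manifold equation is $\dot z=az^{c+1}+O(z^{c+2})$ with $a\neq0$.
\item The weights and biases unfold this bifurcation generically.
\end{enumerate}
Hence the highest codimension of a generically unfolded local bifurcation in an $n$-neuron $\sigma$-CTRNN is $n^2+n-O(1)$.
\end{theorem}

This bifurcation is the \emph{cuspoid} of codimension $c$. It is the saddle-node for $c=1$ and the cusp for $c=2$. We do not compute $C$, but we also show that $c=n^2-1$ occurs for every $n\ge3$.

The second result covers other activations and other spectra. Fix a polynomial map $s:\R^d\to\R^e$ and polynomial vector fields $F_0,\dots,F_r$ on $\R^d$. Consider the family
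\begin{equation}\label{eq:family}
\dot z=F_0(z)+\sum_{a=1}^r f_a(s(z))\,F_a(z),\qquad \deg f_a<k_a .
\end{equation}
Its parameter $\mu\in\R^D$ lists the coefficients of the polynomials $f_a$, so that $D=\sum_a\binom{k_a+e-1}{e}$. The family of all polynomial vector fields of a given degree on $\R^d$ is one example.

\begin{theorem}\label{thm:nf}
Fix a smooth sigmoid $\psi$ and the data $s,F_0,\dots,F_r$. There is a function $n(D)=(1+o(1))\sqrt D$ with the following property. Let degrees $k_a\ge1$, closed balls $\mathcal Z\subset\R^d$ and $\mathcal K\subset\R^D$, a finite order of smoothness $\mathsf r$ and a positive tolerance be given. Then there is a family of CTRNNs with at most $n(D)$ neurons, with $(W,\theta)$ affine in $\mu\in\mathcal K$, having a locally invariant attracting manifold that is a graph over $\mathcal Z$. After a constant rescaling of time, the vector field on this manifold is within the tolerance of \eqref{eq:family} in $C^{\mathsf r}(\mathcal Z\times\mathcal K)$.
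\end{theorem}

The number of neurons does not depend on the tolerance, and the leading constant $1$ is optimal (Corollary~\ref{cor}). Moreover, the networks in Theorem~\ref{thm:nf} can be taken arbitrarily close to one point of parameter space, at which the neurons are uncoupled and each sits at a saddle-node. That point is thus an organizing center for all of these families.

Qualitative results of this kind are well established. CTRNNs approximate arbitrary dynamics as their size grows \cite{funahashi}, and Vakulenko and coauthors realize dense sets of vector fields on their slow manifolds \cite{vakulenko}. Dack, Plesa and Ouldridge use a similar slow-fast design to reproduce bifurcations in chemical networks \cite{dack}. Realization of finite jets has also been studied for parabolic and delay equations \cite{polacik,faria}. The quadratic systems of Section~3 are the canonical models of Hoppensteadt and Izhikevich for weakly coupled saddle-nodes \cite{hi}, and chains of root extractions are familiar from feedforward networks \cite{rink}. On the quantitative side, the square-root order of growth comes from Paterson and Stockmeyer \cite{ps}, who evaluate a polynomial of degree $D$ with $O(\sqrt D)$ nonscalar multiplications. Simulating such a scheme with neurons loses a constant factor, since a feedforward circuit leaves half of the weight matrix empty.

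Our constructions use almost the whole matrix. We start with a circuit that computes one function in two different ways, so that the difference vanishes identically. We then switch on the remaining synapses weakly and read off their first-order effect, as in the Poincar\'e--Pontryagin--Melnikov method. Each synapse contributes an exponential, and the work lies in making nearly all of these independent.

Section~2 fixes definitions. Section~3 treats general CTRNNs and proves Theorem~\ref{thm:nf}. Section~4, which can be read independently of Section~3, specializes to $\sigma$-CTRNNs and proves Theorem~\ref{thm:cusp}. Section~5 gives examples, and Section~6 lists what remains open.

\section{Preliminaries}

A \emph{bifurcation type of codimension $c$} is a submanifold $\Sigma$ of codimension $c$ in the space of jets, of some finite order, of vector fields at an equilibrium in $\R^d$. We require $\Sigma$ to be invariant under coordinate changes and positive constant rescalings of time, and all its eigenvalues to lie on the imaginary axis. A CTRNN \emph{unfolds $\Sigma$ generically} at an equilibrium if the jet of its center manifold equation lies in $\Sigma$ and the map
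\[
(\text{point of the center manifold},\,W,\,\theta)\longmapsto\text{jet at that point}
\]
is transverse to $\Sigma$ there. This is the usual transversality condition \cite{kuznetsov}, and it suffices to verify it on a subfamily. Among all jets $\Sigma$ has codimension $c+d$, so generic unfolding requires
\begin{equation}\label{eq:upper}
c\le n^2+n .
\end{equation}

CTRNNs are often written as $\dot y=-y+W\psi(y+\theta)$. The map $y=Wx$ carries solutions of \eqref{eq:ctrnn} to solutions of that system. Corresponding Jacobians have the same spectrum, and $\ker W$ consists of eigenvectors with eigenvalue $-1$. The map therefore identifies center manifolds, and our statements about bifurcations hold in both forms.

We specify networks indirectly. Suppose that each neuron's output $x_i$ and net input $u_i$ are given as affine functions of $n$ auxiliary coordinates, and that the outputs determine these coordinates. Then $u=Wx+\theta$ for a unique $(W,\theta)$.

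Since $\psi$ is not affine, there is a point $u_0$ with $\psi'(u_0)\psi''(u_0)\ne0$. Put $x_0=\psi(u_0)$ and write
\[
\psi\bigl(u_0+w/\psi'(u_0)\bigr)=x_0+w+w^2Q(w),
\]
where $Q$ is smooth and $Q(0)\ne0$. Given affine functions $p$ and $q$ and nonzero constants $\eps,\kappa$, a neuron with
\begin{equation}\label{eq:gate}
x=x_0+\eps\kappa p,\qquad u=u_0+\eps\kappa(p+\eps q)/\psi'(u_0)
\end{equation}
obeys
\begin{equation}\label{eq:quad}
\dot p=\eps\bigl[q+\kappa(p+\eps q)^2\,Q\bigl(\eps\kappa(p+\eps q)\bigr)\bigr].
\end{equation}

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. Error estimates for functions hold with any fixed number of derivatives on compact sets.

\section{Normal Forms in General CTRNNs}

\subsection{Quadratic Circuits}

A \emph{circuit} is a system
\begin{equation}\label{eq:circuit}
\dot w_i=a_iw_i^2+\ell_i(z,w;\mu)
\end{equation}
together with a smooth equilibrium $w(z,\mu)$, defined near $\mathcal Z\times\mathcal K$, at which the Jacobian in $w$ is Hurwitz. The $a_i$ are constants, possibly zero. Each $\ell_i$ is affine in $(z,w)$, with coefficients affine in $\mu$. A \emph{signal} is an affine function of $(z,w)$ evaluated at this equilibrium.

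\begin{lemma}\label{lem:slow}
If a circuit with $n'$ variables has signals $\tilde F=(\tilde F_1,\dots,\tilde F_d)$, then the conclusion of Theorem~\ref{thm:nf} holds for the family $\dot z=\tilde F$ with $n'+d$ neurons.
\end{lemma}

\begin{proof}
Append the equations $\dot z=\nu\tilde F(z,w)$ to \eqref{eq:circuit}. Represent each variable by a neuron \eqref{eq:gate}, taking for $p$ the variable and for $q$ the affine part of its equation. Let $\eps=\nu^4$. Take $\kappa=a_i/Q(0)$ if the equation has a quadratic term, and $\kappa=\nu^2$ otherwise. By \eqref{eq:quad}, after rescaling time by $\eps$ the network is
\[
\dot z=\nu\bigl(\tilde F+O(\nu)\bigr),\qquad \dot w_i=a_iw_i^2+\ell_i+O(\nu^2),
\]
and it depends smoothly on $\nu$. Regard $\mu$ as a further slow variable. The critical manifold $w=w(z,\mu)$ is normally attracting. By Fenichel's theorem \cite{fenichel}, it persists for small $\nu>0$ as a locally invariant attracting graph, which converges to it in $C^{\mathsf r}$. The vector field on this graph, divided by $\nu$, converges to $\tilde F$.
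\end{proof}

As $\nu\to0$ in this proof, $W\to I/\psi'(u_0)$ and $\theta_i\to u_0-x_0/\psi'(u_0)$. This is the uncoupled point mentioned in the introduction.

Circuits can do arithmetic. If $f$ is a positive signal, appending $\dot w=f-w^2$ produces $\sqrt f$. If $f$ is any signal and $f+K>0$, appending
\[
\dot w=v-w^2,\qquad \dot v=f+K-w
\]
produces $v=(f+K)^2$, and hence $f^2$. In both cases the Jacobian is block triangular and the new diagonal block is Hurwitz. A square root thus costs one variable, and a product, being a difference of two squares, costs four.

\subsection{An Interpolation Lemma}

Call a finite set in $\R^e$ \emph{$k$-determining} if no nonzero polynomial of degree less than $k$ vanishes on it.

\begin{lemma}\label{lem:interp}
Let $h,m,M\ge1$, and let $\Gamma$ be a set of $2m$ positive numbers.
\begin{enumerate}
\item[(a)] There are $\xi_1,\dots,\xi_H\in\R^e$ such that $\bigcup_l\Gamma\xi_l$ is $h$-determining and $2mH\le\binom{h+e-1}{e}+2mh^{e-1}$.
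\item[(b)] If $Y$ is $h$-determining and $X=X_1\times\dots\times X_e$ with $|X_i|=M$, then $X+\lambda Y$ is $Mh$-determining for all small $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $\beta\in\mathbb N^{e-1}$ with $|\beta|<h$, take $\lceil(h-|\beta|)/2m\rceil$ positive multiples $\xi$ of $(1,\beta)$ for which the sets $\Gamma\xi$ are disjoint. The count is as stated.

Suppose that $f\ne0$ has degree less than $h$ and vanishes on all these sets. The polynomial $g(\tau,b)=\tau^{h-1}f(1/\tau,b/\tau)$ also has degree less than $h$, so
\[
g=\sum_\beta g_\beta(\tau)\prod_i\binom{b_i}{\beta_i},\qquad \deg g_\beta<h-|\beta| .
\]
Choose $\beta$ with $g_\beta\ne0$ and $|\beta|$ minimal. Then $g_\beta(\tau)=g(\tau,\beta)$ has at least $h-|\beta|$ roots, a contradiction.

(b) Otherwise there are polynomials $f_\lambda$ of degree less than $Mh$, vanishing on $X+\lambda Y$, that converge to some $f\neq0$ along a sequence $\lambda\to0$. Fix $x\in X$. The Taylor polynomial of degree $h-1$ of $y\mapsto f_\lambda(x+\lambda y)$ is $O(\lambda^h)$ on $Y$, so its coefficients are $O(\lambda^h)$. Hence $f$ vanishes to order at least $h$ at every point of $X$.

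This forces $\deg f\ge Mh$ by the Schwartz--Zippel bound with multiplicities \cite{dkss}, which in this case can be seen as follows. Let $\pi_i(x_i)$ be the monic polynomial with root set $X_i$. Expand $f=\sum_\beta r_\beta\pi^\beta$, where $r_\beta$ has degree less than $M$ in each variable. Comparing leading monomials gives $\deg f\ge M|\beta|$ whenever $r_\beta\ne0$. Take such a $\beta$ with $|\beta|$ minimal, and a point of $X$ where $r_\beta\neq0$. The $\pi_i$ are local coordinates there, so $f$ vanishes there to order exactly $|\beta|$. Thus $|\beta|\ge h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nf}}

By Lemma~\ref{lem:slow}, it suffices to approximate the right side of \eqref{eq:family} by signals of a circuit with $(1+o(1))\sqrt D$ variables. Put
\[
N=\sqrt D,\quad h=\lceil(e!\,N)^{1/e}\rceil,\quad m=\lceil N^{1/(3e)}\rceil,\quad M_a=\lceil k_a/(mh)\rceil .
\]
As in \cite{ps}, split each polynomial as
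\begin{equation}\label{eq:split}
f_a(s)=\sum_{\beta\in\{0,\dots,m-1\}^e}s^\beta f_{a,\beta}(y),\qquad y=(s_1^m,\dots,s_e^m).
\end{equation}
Here $\deg f_{a,\beta}<M_ah$. Computing $y$ from $z$, and recovering \eqref{eq:family} from the $f_{a,\beta}(y)$, takes $O(m^e)=o(N)$ products. It remains to approximate the $f_{a,\beta}(y)$.

\paragraph{Loops.}
Let $t_i=1+\rho y_i$, where $\rho>0$ will be small. For vectors $\xi,\eta$ of positive integers, a \emph{loop} consists of two chains of square roots,
\[
\dot w_j=w_{j-1}-w_j^2,\qquad \dot w'_j=w'_{j-1}-(w'_j)^2\qquad(1\le j\le m),
\]
fed by the monomials $w_0=t^\xi$ and $w_0'=t^{3\xi}$. Its $2m$ chain variables equal $t^{\gamma\xi}$, where $\gamma$ ranges over
\[
\Gamma=\{2^{-j},\,3\cdot2^{-j}:1\le j\le m\}.
\]
Its \emph{output} $t^\eta(w_m^3-w_m')$ vanishes identically.

Now add $\delta f$, for a signal $f$, to the equation of the chain variable $t^{\gamma\xi}$. To first order in $\delta$, the logarithm of that variable changes by $\frac12\delta ft^{-2\gamma\xi}$, and this change is halved at each later step of the chain. The first-order change in the output is therefore a nonzero constant times
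\begin{equation}\label{eq:sens}
\delta\,t^{\eta+(\gamma_0-2\gamma)\xi}f,\qquad \gamma_0=3\cdot2^{-m}.
\end{equation}
The outputs of other loops do not change to first order.

\paragraph{The number of loops.}
Give each pair $(a,\beta)$ its own group of $L_a=M_a^{e-1}\lceil M_a/2m\rceil$ loops. The groups together contain at most
\[
m^e\sum_a(M_a+2m)^e\le\sum_a(k_a/h+3m^2)^e\le N+o(N)
\]
chain variables. The last step uses $\sum_ak_a^e\le e!\,D$ and $m^2=o(N^{1/e})$. A single group contains $O(N/m^e)=o(N)$ chain variables.

The number $H$ in Lemma~\ref{lem:interp}(a) satisfies $2mH\le N+o(N)$. Add spare loops, if necessary, until at least $H$ loops lie outside each group. There are still at most $N+o(N)$ chain variables, in $O(N/m)$ loops.

\paragraph{The exponents.}
Let loop $l$ have exponents $\xi_l,\eta_l$. For the group $g=(a,\beta)$ put
\[
\Omega_g=\{\eta_l+(\gamma_0-2\gamma)\xi_l+\gamma'\xi_{l'}:\ l\in g,\ l'\text{ any loop},\ \gamma,\gamma'\in\Gamma\}.
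\]
We claim that the exponents can be chosen so that every $\Omega_g$ is $M_ah$-determining.

First fix $g$ and allow real exponents. For $l\in g$ take $\xi_l=(1,0,\dots,0)$. Each loop of $g$ then supplies $2m$ points $\eta_l+(\gamma_0-2\gamma)\xi_l$ on a line parallel to the first axis. By the definition of $L_a$, the $\eta_l$ can be chosen so that these points contain a product grid with $M_a$ points on each side. For $H$ loops outside $g$, take the vectors of Lemma~\ref{lem:interp}(a) multiplied by a small $\lambda$. By Lemma~\ref{lem:interp}(b), $\Omega_g$ is $M_ah$-determining.

Hence some maximal minor of the matrix that evaluates the monomials of degree less than $M_ah$ on $\Omega_g$ is a nonzero polynomial in the exponents. The product of these minors over all groups is nonzero and has degree $D^{O(1)}$. It is therefore nonzero at some point whose coordinates are positive integers of size $D^{O(1)}$. This proves the claim.

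By repeated squaring, each loop needs $O(\log D)$ variables besides its chain variables. The total overhead is $O(N\log D/m)=o(N)$, so the circuit has the required size.

\paragraph{The synapses.}
Since $\Omega_g$ is $M_ah$-determining, the functions $\exp(\omega\cdot v)$, $\omega\in\Omega_g$, span all Taylor polynomials in $v$ of degree less than $M_ah$. Substituting $v_i=\log(1+y_i)$ shows that the functions $(1+y)^\omega$ do the same in $y$. For $|j|<M_ah$, choose a linear combination $\phi_j(y)=y^j+O(|y|^{M_ah})$ of them. Then $\rho^{-|j|}\phi_j(\rho y)\to y^j$ as $\rho\to0$. So for small $\rho$, the polynomial $f_{a,\beta}(y)$ is as close as we wish to a sum
\begin{equation}\label{eq:sum}
\sum_{\omega\in\Omega_g}b_\omega(\mu)\,t^\omega ,
\end{equation}
with each $b_\omega$ linear in $\mu$. Fix such a $\rho$.

By \eqref{eq:sens}, each term of \eqref{eq:sum} is produced by a connection from the chain variable $t^{\gamma'\xi_{l'}}$ to the chain variable $t^{\gamma\xi_l}$, with weight proportional to $\delta b_\omega(\mu)$. Install all these connections. For small $\delta$ the equilibrium persists and remains Hurwitz, and the first-order effects add. The sum of the outputs of group $g$, divided by $\delta$, is then a signal equal to \eqref{eq:sum} up to $O(\delta)$. Fix a small $\delta$ and append the products that recombine \eqref{eq:split} and \eqref{eq:family}. \qed

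\section{Cuspoid Bifurcations in $\sigma$-CTRNNs}

A single auxiliary neuron would waste about $2n$ parameters. For Theorem~\ref{thm:cusp} the entire network must therefore be one loop, and even the scale at which each neuron operates must be put to use.

\subsection{Three Gates}

A \emph{gate} is a neuron specified by two affine functions $p,q$, called its \emph{ports}, and a scale $\eps>0$. Its \emph{state} is an affine rescaling of its output $x$.

The \emph{exponential gate} has $x=\eps p$ and $u=\log\eps+q$. Its state is $p$, and
\[
\dot p=\ee^q/(1+\eps\ee^q)-p .
\]

The \emph{square-root gate} is \eqref{eq:gate} with $\kappa=-1/Q(0)$. Its state is $p$, and
\[
\dot p=\eps\,(q-p^2+O(\eps)).
\]

The \emph{cube-root gate} has state $\tilde p=p-\eps^2q/5$, with $x=(1+\eps\tilde p)/2$ and $u=2\eps\tilde p+2\eps^3q/3$. Since $2\sigma(u)-1=\tanh(u/2)$,
\[
\dot{\tilde p}=\eps^{-1}\tanh(\eps\tilde p+\eps^3q/3)-\tilde p=\tfrac13\eps^2\,(q-p^3+O(\eps^2)).
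\]
We need its equilibrium relation more precisely. The series of $\operatorname{artanh}$, followed by $p=\tilde p+\eps^2q/5$, gives
\begin{align*}
q&=\tilde p^3+\tfrac35\eps^2\tilde p^5+\tfrac37\eps^4\tilde p^7+O(\eps^6),\\
p^3&=\tilde p^3+\tfrac35\eps^2\tilde p^5+\tfrac{12}{25}\eps^4\tilde p^7+O(\eps^6).
\end{align*}
Hence at equilibrium
\begin{equation}\label{eq:cube}
q=p^3-\tfrac{9}{175}\eps^4p^7+O(\eps^6).
\end{equation}
For either root gate, write the equilibrium relation as $q=\Phi_\eps(p)$.

\subsection{The Bifurcation Condition}

A \emph{path} is a sequence of $n-1$ distinct positive integers in which consecutive ratios are $2^{\pm1}$ or $3^{\pm1}$. Let $S$ consist of these integers together with $0$. Use coordinates $t$ and $y_\alpha$ for $\alpha\in S\setminus\{0\}$, and put $y_0=1$.

We take $n$ gates, each drawn as an arrow between elements of $S$.
\begin{itemize}
\item Each consecutive pair $\{\alpha,j\alpha\}$, with $j=2$ or $3$, has a $j$th-root gate $j\alpha\to\alpha$, with $p=y_\alpha$ and $q=y_{j\alpha}$.
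\item Each end $\alpha$ of the path has an exponential gate $0\to\alpha$, with $p=y_\alpha$ and $q=\alpha t$.
\end{itemize}
If directions are ignored, the arrows form a cycle. Let $o_g=\pm1$ record the direction of the arrow $g$ around it.

Define the \emph{residual} of a root gate or an exponential gate with head $\alpha$ by
\[
G_g=\frac{\log q-\log\Phi_\eps(p)}{j\alpha}
\qquad\text{or}\qquad
G_g=\frac{q-\log(1+\eps\ee^q)-\log p}{\alpha},
\]
respectively. The derivative of the state is $G_g$ times a positive smooth function times a \emph{rate}. The rate is $1$, $\eps$ or $\eps^2$ for the three kinds of gate. Residuals, states and the positive factors all extend smoothly to $\eps=0$.

Put $v_0=t$ and $v_\alpha=\alpha^{-1}\log y_\alpha$, and work near $v=0$. At $\eps=0$ the residual of an arrow $\beta\to\alpha$ is $v_\beta-v_\alpha$. Thus $\sum_go_gG_g\equiv0$, and all residuals vanish on the curve $y_\alpha=\ee^{\alpha t}$. We perturb this situation in two ways, both of size $\delta>0$.

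\emph{Ports.} Assign to each $\alpha\in S$ the port $q$ of one arrow leaving $\alpha$. If no arrow leaves $\alpha$, call $\alpha$ a \emph{sink} and assign to it the port $p$ of one of the two arrows entering it. Adding $\delta\ell_\alpha$ to the assigned port, with $\ell_\alpha$ affine in $(t,y)$, changes $\sum o_gG_g$ by a nonzero constant times $\delta\ell_\alpha/y_\alpha$, up to $O(\delta^2)$. Along the curve we obtain in this way arbitrary multiples of
\begin{equation}\label{eq:terms}
\ee^{(\beta-\alpha)t}\quad\text{and}\quad t\,\ee^{-\alpha t}\qquad(\alpha,\beta\in S).
\end{equation}

\emph{Scales.} Declare some cube-root gates \emph{active}, and give them $\eps^4$ proportional to $\delta$. By \eqref{eq:cube}, an active gate $g$ with head $\alpha$ contributes an arbitrary \emph{positive} multiple of
\begin{equation}\label{eq:active}
o_g\,\ee^{4\alpha t}.
\end{equation}
The other root gates are \emph{passive}. For now, passive and exponential gates have $\eps=0$.

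Solve all but one of the equations $G_g=0$ for the $v_\alpha$ as functions of $t$. This gives $v_\alpha=t+O(\delta)$. The remaining equation is equivalent to $\sum o_gG_g=0$. After division by $\delta$ it reads
\begin{equation}\label{eq:reduced}
M(t)+O(\sqrt\delta)=0,
\end{equation}
where $M$ is the chosen combination of \eqref{eq:terms} and \eqref{eq:active}. The left side is smooth in $\sqrt\delta$, $t$ and the coefficients.

Let $E$ be a multiset of \emph{nodes}. It contains each element of $-S$ twice, some of the other elements of $S-S$ once, and the number $4\alpha$ for each active gate. We assume that the numbers $4\alpha$ lie outside $S-S$. For each node in $S-S$ we use just one representation $\beta-\alpha$ to produce its exponential. Let $M$ be plus or minus the divided difference of $\gamma\mapsto\ee^{\gamma t}$ on $E$. Then
\[
M(t)=\pm\frac{t^{|E|-1}}{(|E|-1)!}+O(t^{|E|}).
\]
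The coefficient of $\ee^{\gamma t}$ at a simple node, or of $t\ee^{\gamma t}$ at a double node, is
\begin{equation}\label{eq:sign}
\pm\prod_{\gamma'\in E,\ \gamma'\neq\gamma}(\gamma-\gamma')^{-1}.
\end{equation}

\begin{lemma}\label{lem:exist}
Suppose that the coefficient \eqref{eq:sign} at $4\alpha$ has sign $o_g$ for every active gate $g$. Then for small $\delta$ the coefficients can be adjusted by $o(1)$ so that \eqref{eq:reduced} has a zero of multiplicity exactly $|E|-1$ at $t=0$. The coefficients vary its lower derivatives independently. For fixed $\delta$, this persists, with continuous readjustment, when the remaining scales $\eps$ become small and positive.
\end{lemma}

\begin{proof}
The functions attached to $E$ form a basis of solutions of a linear differential equation of order $|E|$ with constant coefficients. The map from their coefficients to the derivatives of orders $0,\dots,|E|-1$ at $0$ is therefore an isomorphism. By the implicit function theorem, we can give the left side of \eqref{eq:reduced} the same derivatives of these orders as $M$. The sign conditions are open, so they continue to hold. The implicit function theorem also gives the last assertion.
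\end{proof}

Suppose in addition that the states are coordinates and that $n-1$ eigenvalues have negative real part. Then the gates define a $\sigma$-CTRNN with a one-dimensional center manifold. Its center manifold equation and \eqref{eq:reduced} are two reductions of the same equilibrium equations, so they agree up to a nonvanishing factor and a change of variable, both depending on the parameters. We then have a generically unfolded cuspoid of codimension $|E|-2$.

It remains to make $E$ large while respecting the signs, and to verify these two additional properties.

\subsection{Choice of the Path}

We use the $S$-unit theorem \cite{evertse}: for each $k$, the equation $x_1+\dots+x_k=1$ has only finitely many solutions in numbers $\pm2^a3^b$ $(a,b\in\mathbb Z)$ with no vanishing subsum. Consequently there is a constant $R$ with the following property. If at most four numbers $\pm2^a3^b$ sum to zero and no proper subsum vanishes, then their exponent pairs $(a,b)$ are within distance $R$ of one another.

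Since $\log2/\log3$ is irrational, we can fix integers $A>R+2$ and $B$ such that $\varrho=2^A/3^B$ satisfies
\[
3^{-4}<\varrho-1<1.01\cdot3^{-4}.
\]
Then $\varrho^3<1.04$, and for $0\le i'<i\le3$,
\begin{equation}\label{eq:close}
\varrho^i-\varrho^{i'}\in(i-i')\,3^{-4}\,[1,\,1.04].
\end{equation}

Let $n$ be large, and write $n=4H+3A+2+r$ with $0\le r\le3$. Our path consists of the numbers $2^a3^b$ as $(a,b)$ moves by unit steps through the corners
\[
(0,H),\ (0,0),\ (A,0),\ (A,H),\ (2A,H),\ (2A,0),\ (3A,0),\ (3A,H+r).
\]
It has $n-1$ vertices, arranged in four \emph{columns} of cube roots joined by three \emph{bridges} of square roots. Its distinguished vertices are
\begin{align*}
&\text{the ends} && \alpha_-=3^H,\quad \alpha_+=2^{3A}3^{H+r},\\
&\text{the sinks} && s_1=1,\quad s_2=2^{2A},\\
&\text{the vertex} && T=2^{2A}3^H .
\end{align*}
No arrow enters $T$ or $0$. Let $g_i$ be the square-root gate $2s_i\to s_i$, and assign its port $p$ to the sink $s_i$. We abbreviate $\ell_{s_i}$ to $\ell_i$.

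The vertices of column $i\in\{0,1,2,3\}$ have the form $\varrho^i3^j$, and we call $j$ their \emph{level}. The columns are traversed in alternating directions, so $o_g=\pm(-1)^i$ on column $i$. For a large constant $J$, declare active the gates with heads $\varrho^i3^l$, where $J\le l\le H-J$. Their nodes lie, four at a time, in the \emph{windows} $[4,\,4.16]\cdot3^l$. Call the convex hull of these windows the \emph{middle range}.

\begin{lemma}\label{lem:count}
We have $|S-S|=n^2-n-O(1)$. If $J$ is large enough, no element of $S-S$ lies in a window, and an even number lie between any two consecutive windows.
\end{lemma}

\begin{proof}
Suppose that $\alpha-\beta=\alpha'-\beta'>0$ with $\alpha\ne\alpha'$, all four numbers being in $S$. After a zero term is discarded, this relation has no vanishing proper subsum. Its vertices are therefore within distance $R$ of one another. They cannot all lie in one column, by uniqueness of base-3 expansions. Since $A>R$, one of them lies on a bridge. There are thus only $O(1)$ such coincidences, which proves the first claim. In each of them the common difference is bounded or divisible by $3^{H-O(1)}$. So for large $J$ none falls in the middle range.

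Choose a constant $j_0$ with $3^{j_0-1}>2^{3A}$. The elements of $S$ in $[3^{j_0},3^H)$ are exactly the numbers $\varrho^i3^j$ with $0\le i\le3$ and $j_0\le j<H$.

Consider a positive difference $\alpha-\beta$. If $\alpha<3^{j_0}$, it is below the middle range. If $\alpha\ge3^H$, then either $\beta\le\alpha/2$ or both numbers are divisible by $3^{H-j_0}$. In both cases the difference is above the middle range. So suppose that $\alpha$ has level $j\in[j_0,H)$.

If $\beta<3^j$, then $\beta\le1.04\cdot3^{j-1}$, and so $\alpha-\beta\in[1.96,\,3.12]\cdot3^{j-1}$. This interval lies strictly between $4.16\cdot3^{j-2}$ and $4\cdot3^{j-1}$. For each $j$, the number of such pairs is a multiple of four.

Otherwise $\beta$ also has level $j$. By \eqref{eq:close}, the difference lies in $[1,\,1.04]\cdot3^{\mathbb Z}$ or $[2,\,2.08]\cdot3^{\mathbb Z}$, and so misses the windows. Each of the six pairs $i'<i$ contributes exactly one difference between windows $l$ and $l+1$, coming from level $l+5$ or $l+6$.

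The total between consecutive windows is therefore even.
\end{proof}

Take for $E$ all of $S-S$, with $-S$ doubled, together with the $n-O(1)$ active nodes. Then delete the five numbers
\begin{equation}\label{eq:delete}
T-s_2,\qquad \alpha_\pm-s_1,\qquad\alpha_\pm-s_2 ,
\end{equation}
which lie above the middle range. By Lemma~\ref{lem:count}, the sign \eqref{eq:sign} at the node $4\varrho^i3^l$ is $(-1)^i$ times a sign independent of $i$ and $l$. One of the two overall signs of $M$ therefore satisfies the hypothesis of Lemma~\ref{lem:exist}. This parity is the reason for using four columns.

Because of \eqref{eq:delete}, neither $\ell_1$ nor $\ell_2$ involves $y_{\alpha_\pm}$, and $\ell_2$ does not involve $y_T$. Represent the node $T-s_1$ by the pair $(T,s_1)$. Then at $v=0$ the numbers
\[
c_1=\partial\ell_1/\partial v_T,\qquad c_2=\partial\ell_2/\partial t
\]
are nonzero. They are fixed multiples of \eqref{eq:sign} at the nodes $T-s_1$ and $-s_2$.

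Deleting the node $3^H$ reverses the sign of the first coefficient relative to the middle range. Deleting the node $1$ does the same for the second. Neither deletion affects the other relative sign. We can therefore arrange that
\[
c_1<0,\qquad c_2<0,\qquad |E|\ge n^2+n-O(1).
\]

Finally, add $K_iy_{2s_i}$ to $\ell_i$, for $i=1,2$. This contributes a multiple of $\ee^{s_it}$ to $M$, which we cancel by adding a multiple of $y_{s_i}$ to the port assigned to $0$. The constants $K_1,K_2$ thus leave $M$ unchanged. They will be chosen below, before $\delta$.

\subsection{Stability}

All differentials in this subsection are taken at the equilibrium given by Lemma~\ref{lem:exist}. For a set $U$ of gates, let $\Delta_U$ be the determinant, in the variables $v$, whose row $g$ is $-dG_g$ if $g\in U$ and the differential of the state of $g$ otherwise.

The states are coordinates exactly when $\Delta_\emptyset\ne0$. In that case the Jacobian in these coordinates has the form $-\mathcal R\mathcal B$. Here $\mathcal R$ is the diagonal matrix of rates, and the principal minor of $\mathcal B$ on $U$ is a positive multiple of $\Delta_U/\Delta_\emptyset$. Let $U_0$ consist of the exponential and active gates.

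\begin{lemma}\label{lem:minors}
For suitable $K_1,K_2$ and small $\delta$, we have $\Delta_\emptyset\neq0$. Moreover, all but one of the passive gates can be added to $U_0$, one at a time, so that $\Delta_U/\Delta_\emptyset>0$ at every stage.
\end{lemma}

\begin{proof}
As $\delta\to0$, the row of an arrow $\beta\to\alpha$ tends to $dv_\alpha-dv_\beta$ if the arrow is in $U$, and to a positive multiple of $dv_\alpha$ if it is not. Whenever $g_i\notin U$ below, the other gate entering $s_i$ is also outside $U$. The difference of their rows is then exactly $\delta\,d\ell_i$, so we may replace row $g_i$ by $d\ell_i$ without changing the sign of $\Delta_U$.

The $n-2$ gates other than $g_1,g_2$ have as heads all vertices except $T$ and $0$, each once. In the corresponding variables their limiting rows are triangular with positive diagonal. Their common kernel is spanned by $\chi_T$ and $\chi_0$, the indicator vectors of the vertices reachable from $T$ and from $0$ along arrows of $U\setminus\{g_1,g_2\}$.

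Evaluate the limiting rows $g_1,g_2$ on $\chi_T,\chi_0$ to obtain a $2\times2$ matrix. If its determinant is nonzero, it gives the sign of $\Delta_U$ for small $\delta$, up to a sign independent of $U$.

Add gates in the order shown below. In the second and fourth steps, start at the lower end of the chain. The uppermost arrow of each of these chains is passive, so the reachable sets change only when that last arrow is added. An asterisk denotes a number independent of $K_1,K_2$.
\[
\begin{array}{ll}
U=\emptyset\text{ or }U=U_0 &
\begin{pmatrix}c_1&*\\0&c_2\end{pmatrix}\\[10pt]
\text{add the passive gates from $T$ down to $2s_1$} &
\begin{pmatrix}2s_1K_1+*&*\\ {*}&c_2\end{pmatrix}\\[10pt]
\text{add }g_1 &
\begin{pmatrix}-1&0\\ {*}&c_2\end{pmatrix}\\[10pt]
\text{add the passive gates from $\alpha_+$ down to $2s_2$} &
\begin{pmatrix}-1&0\\ {*}&2s_2K_2+*\end{pmatrix}\\[10pt]
\text{add $g_2$, then all other gates not entering a sink} &
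\begin{pmatrix}-1&0\\0&-1\end{pmatrix}\\[10pt]
\text{add the gate }3s_1\to s_1 &
\begin{pmatrix}-1&1\\0&-1\end{pmatrix}
\end{array}
\]
Only the gate $3s_2\to s_2$ is left. Since $c_1,c_2<0$, all six determinants are positive when $K_1$ and $K_2$ are sufficiently negative.
\end{proof}

\begin{lemma}\label{lem:fast}
For small $\delta$, the principal block of $-\mathcal R\mathcal B$ on $U_0$ is Hurwitz.
\end{lemma}

\begin{proof}
This block is the linearization with all passive states held fixed. The constraints are $dv_\alpha=0$ at the heads of passive gates, and $d\ell_1=d\ell_2=0$. Since $c_1c_2\ne0$, the last two express $dt$ and $dv_T$ in terms of the $dv_\alpha$ at heads of active gates, with bounded coefficients. The ends $\alpha_\pm$ do not enter, because of \eqref{eq:delete}.

The tail of an active gate is the head of an active or passive gate, and each active rate is asymptotic to a positive multiple of $\sqrt\delta$. With the two exponential gates listed first, the block is therefore
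\[
\begin{pmatrix}-I+o(1)&O(1)\\ o(\sqrt\delta)&\sqrt\delta\,(\Lambda+o(1))\end{pmatrix},
\]
where $\Lambda$ is triangular with negative diagonal. Two of its eigenvalues tend to $-1$. Taking the Schur complement shows that the others, divided by $\sqrt\delta$, tend to the eigenvalues of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
Fix a small $\delta$. We give the passive gates positive scales one at a time, in the order of Lemma~\ref{lem:minors}, readjusting the coefficients by Lemma~\ref{lem:exist}. This is the stabilization argument of Fisher and Fuller \cite{ff}.

Suppose the block on $U$ is Hurwitz, and let $g$ be the next gate. For a sufficiently small scale of $g$, the block on $U\cup\{g\}$ has $|U|$ eigenvalues near the old ones, and one real eigenvalue near zero. The corresponding minor of $\mathcal B$ is positive, so this new eigenvalue is negative. The scale can also be taken small enough to preserve all the strict inequalities of Lemma~\ref{lem:minors}. Starting from Lemma~\ref{lem:fast}, we reach a Hurwitz block of size $n-1$.

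Now give the last passive gate and the two exponential gates sufficiently small positive scales. All scales are positive and $\Delta_\emptyset\ne0$, so we have a $\sigma$-CTRNN. By continuity, $n-1$ of its eigenvalues have negative real part. The last is zero, because the equilibrium is multiple.

By Lemma~\ref{lem:exist}, this is a generically unfolded cuspoid of codimension $|E|-2\ge n^2+n-C$. Cuspoids of every lower codimension occur arbitrarily nearby in its unfolding, with the same three properties. Enlarging $C$ covers the finitely many small $n$. The final assertion follows from \eqref{eq:upper}.
\end{proof}

\section{Examples}

\subsection{Small $\sigma$-CTRNNs}

The path of Section~4.3 needs many neurons. A single column gives an explicit bound for small circuits too.

\begin{proposition}
For every $n\ge3$, properties 1--3 of Theorem~\ref{thm:cusp} are attained with $c=n^2-1$.
\end{proposition}

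\begin{proof}
Use the path $1,3,\dots,3^{n-2}$, with no active gates. The nonzero differences in $S$ are distinct, so we can take $|E|=n^2+1$. Assign to the sink $1$ the port $p$ of the exponential gate $0\to1$. The coefficient $b$ of $t$ in the perturbation of this port is nonzero by \eqref{eq:sign}. Choose the overall sign of $M$ so that $b<0$.

Compute as in Lemma~\ref{lem:minors}, now with the single exceptional row $0\to1$ evaluated on $\chi_0$. The result is $b$ for $U=\emptyset$. It is $-1$ for every $U$ that contains both exponential gates and omits the uppermost cube-root gate. So $\Delta_U/\Delta_\emptyset>0$ for all such $U$.

In particular, the block on the two exponential gates has positive determinant. Its trace is $(1+o(1))/(b\delta)<0$, so it is Hurwitz. Finish as in the proof of Theorem~\ref{thm:cusp}, leaving the uppermost cube-root gate for last.
\end{proof}

Thus the 3- and 4-neuron circuits examined in \cite{beer21} belong to parameter spaces that contain generically unfolded cuspoids of codimension $8$ and $15$.

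\subsection{Degenerate Hopf, Zero-Hopf and Hopf-Hopf Bifurcations}

Fix $a,b\ge0$ with $e=a+b\ge1$, and let $k\ge2$. Consider equilibria in $\R^a\times\mathbb C^b$ whose linear part vanishes on $\R^a$ and rotates the complex coordinates with frequencies $\omega_1,\dots,\omega_b$. Assume that the frequencies satisfy no nontrivial integer relation of order at most $2k$. To the order needed, the normal form commutes with the rotations. It then induces amplitude equations
\begin{equation}\label{eq:amp}
\dot x=f(x,\rho),\qquad \dot\rho_j=\rho_j\,g_j(x,\rho),\qquad \rho_j=|\zeta_j|^2 .
\end{equation}

Let $\Sigma(a,b,k)$ be the set of jets for which all terms of \eqref{eq:amp} of degree less than $k$ in $(x,\rho)$ vanish. Two normal forms of one jet differ by a transformation commuting with the rotations. Such a transformation acts on $(x,\rho)$ as a local diffeomorphism, so the condition is coordinate independent. The coefficients in question are independent smooth functions of the jet. Hence $\Sigma(a,b,k)$ is a bifurcation type, of codimension
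\[
c=a\binom{k+e-1}{e}+b\binom{k+e-2}{e}-a .
\]
The cases $(a,b)=(1,0)$, $(0,1)$, $(1,1)$ and $(0,2)$ are the higher-order cusp, generalized-Hopf, zero-Hopf and Hopf-Hopf bifurcations. For $(0,1)$ the condition is that the first $c-1$ Lyapunov coefficients vanish. For $b=0$ it is that the entire $(k-1)$-jet on $\R^a$ vanishes.

\begin{corollary}\label{cor}
Fix a smooth sigmoid and the pair $(a,b)$. As $k\to\infty$, the least number of neurons in a CTRNN that unfolds $\Sigma(a,b,k)$ generically is $(1+o(1))\sqrt c$. The upper bound is attained with an attracting center manifold.
\end{corollary}

\begin{proof}
The lower bound is \eqref{eq:upper}. For the upper bound, fix rationally independent frequencies and consider
\[
\dot x=f(x,\rho),\qquad\dot\zeta_j=\zeta_j\bigl(i\omega_j+\tfrac12g_j(x,\rho)\bigr),\qquad \deg f\le k,\quad\deg g_j\le k-1 .
\]
This family has the form \eqref{eq:family} with $s=(x,\rho)$ and $D=(1+o(1))c$. It meets $\Sigma(a,b,k)$ transversally at the origin. Indeed, its coefficients vary the $c$ defining functions and the constant term of $\dot x$, while translation in $\zeta$ varies the constant term of $\dot\zeta$.

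A transverse intersection persists under perturbations that are small in $C^{\mathsf r}$ for large $\mathsf r$. It therefore occurs on the attracting manifold supplied by Theorem~\ref{thm:nf}. At that point all eigenvalues along the manifold lie on the imaginary axis, so it is a center manifold.
\end{proof}

The amplitude terms of degree $k$ in this proof can be prescribed to any accuracy, so any open nondegeneracy condition on them can also be met. For example, the $c$th Lyapunov coefficient can be given either sign. Theorem~\ref{thm:nf} also applies to the Li\'enard families $\dot x=y$, $\dot y=f(x)+yg(x)$ that arise at degenerate Bogdanov--Takens points, with no restriction on the relative degrees of $f$ and $g$.

\section{Conclusion}

Up to an additive constant, the only limit on the codimension of a generically unfolded local bifurcation in a $\sigma$-CTRNN is the number of its parameters. The limit is reached by cuspoids, on an attracting one-dimensional center manifold. For every smooth sigmoid, and for each fixed spectral type of Section~5.2, the same count is correct to leading order. A descent from the highest organizing centers, as proposed in \cite{beer21}, therefore passes through about $n^2$ levels of codimension.

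Several questions remain. First, we have not decided whether codimension exactly $n^2+n$ occurs for all $n$, as it does for $n=1$. Such a point would be isolated in parameter space, whereas our construction always leaves the small parameter $\delta$ free. Second, Theorem~\ref{thm:nf} keeps the dimension of the center manifold fixed, and the answer may change when that dimension grows with $n$. Third, we do not know whether the additive precision of Theorem~\ref{thm:cusp} holds for Hopf bifurcations. Finally, our networks are finely tuned, and we give no estimate of the size of the parameter regions that these bifurcations organize. Such estimates would show how much of this structure a circuit with uncertain parameters can encounter.

\end{document}
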